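# Approximation Bounds for Inference with Cooperative Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative cut charges a submodular cost for the edges that a labeling cuts. We replace edges by constraints from an arbitrary finite language with constants, and classify the resulting inference problems by their approximability in terms of the number $n$ of variables in the energy. There are three cases. Languages with bounded obstructions admit a constant factor. For all other languages with a near-unanimity polymorphism, the optimal factor is $n^{1/2+o(1)}$, whatever the number of labels and the arity of the constraints. For the remaining languages, the factor $n^{1-\varepsilon}$ is unattainable under standard hardness assumptions.

## 1. Introduction

Finding the most probable labeling under $p(x)\propto\exp(-E(x))$ means minimizing the energy $E$, and this requires structure. Jegelka & Bilmes (2011a;b) proposed a structure that restricts neither treewidth nor the order of interactions. Their energy is a nondecreasing submodular function of the edges that $x$ cuts. For $n$ nodes and $m$ edges they obtained the factors $n/2$ and $O(\sqrt m\log m)$, and ruled out $o(\sqrt{n/\log n})$ (see also Jegelka & Bilmes, 2017).

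An edge $(u,v)$ is the constraint $x_u\le x_v$, and a cut is a set of violated constraints. Multi-label, repulsive and higher-order constraints can be coupled in the same way. We determine which of them can replace edges without a loss in approximability.

### 1.1. The model and the main result

Fix a finite label set $\mathcal D$ and a *language* $\Gamma$, that is, a finite set of relations on $\mathcal D$. We assume that $\Gamma$ contains every constraint $x_v=a$. These constraints play the role of the terminals.

**Definition 1** (Cooperative inference). *An instance consists of a satisfiable set of hard constraints from $\Gamma$, a set $\mathcal E$ of $m$ soft constraints from $\Gamma$, and an oracle for a normalized nondecreasing submodular $f:2^{\mathcal E}\to\mathbb Q_+$. The task is to minimize*
$$E_f(x)=f(\{e\in\mathcal E: x\text{ violates }e\})\tag{1}$$
*subject to the hard constraints.*

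Let $V$ be the set of variables in soft constraints, and $n=|V|$. All other variables are *hidden*.

Two properties of $\Gamma$ matter. An *obstruction* is a minimal unsatisfiable set of constraints. We say that $\Gamma$ has *bounded obstructions* if their sizes are bounded. A *polymorphism* is an operation on $\mathcal D$ that, applied coordinatewise, preserves every relation of $\Gamma$. It is a *near-unanimity* (NU) operation if it has at least three arguments and returns $a$ whenever all but at most one of them equal $a$. Bounded obstructions imply an NU polymorphism (Larose et al., 2007).

**Theorem 1.** *Let $\Gamma$ be a language.*

*(a) If $\Gamma$ has bounded obstructions, cooperative inference has a polynomial-time constant-factor approximation. Otherwise, no algorithm with polynomially many queries achieves a factor $o(\sqrt{n/\log n})$.*

*(b) If $\Gamma$ has an NU polymorphism, a deterministic polynomial-time algorithm achieves the factor*
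$$\sqrt n\,\exp\!\big(O(\sqrt{\log n\log\log n})\big)=n^{1/2+o(1)}.$$

*(c) If $\Gamma$ has no NU polymorphism, suppose that the factor $n^{1-\varepsilon}$ is achievable in polynomial time for some $0<\varepsilon<1$, even just for $f(C)=|C|$. Then either FPT = W[1], or the nearest codeword problem of length $N$ over some prime field has a polynomial-time $N^{1-\varepsilon}$-approximation.*

Song recently proved that approximating the nearest codeword within $N^{1-\varepsilon}$ is NP-hard; see the account by Gao (2026). We state (c) as a reduction and do not use that result.

Part (b) is the main contribution. It covers directed cuts, Potts models, permutation constraints, difference constraints on ordered labels, and arbitrary binary clauses. It also covers higher-order languages, such as implications combined with positive clauses of any fixed width.

The dependence on $n$ is the central point. Approximating $f$ by an ellipsoid (Goemans et al., 2009) loses about $\sqrt m$, and constraints of arity $r$ allow $m=\Theta(n^r)$. That route gives only about $n^{r/2}$, even with an exact solver for additive costs.

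### 1.2. Preliminaries and notation

Let $d=|\mathcal D|\ge2$ and $P_f=\{y\ge0: y(A)\le f(A)\ \forall A\subseteq\mathcal E\}$. The greedy algorithm optimizes over $P_f$, and for every $A$ some $y\in P_f$ has $y(A)=f(A)$ (Edmonds, 1970).

Until Section 3, $\nu$ is an NU polymorphism of arity $k+1$, and $r\ge k$ bounds the arities in $\Gamma$. Satisfiability is then decidable in polynomial time (Feder & Vardi, 1998).

A set of values or tuples is *closed* if $\nu$ preserves it, and $\langle H\rangle$ denotes the closure of $H$. A subset $S$ of a closed set $Q$ *absorbs* $Q$, written $S\lhd Q$, if $\nu$ returns a member of $S$ whenever one argument lies in $Q$ and all others lie in $S$. For example, fixing a coordinate of $Q$ gives an absorbing subset. Absorption is preserved by intersections and projections.

**Lemma 2** (after Baker & Pixley, 1975). *Let $Q_1,\dots,Q_s\lhd Q\neq\emptyset$. If every $k$ or fewer of the $Q_i$ intersect, then all of them do.*

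*Proof.* Use induction on $s>k$. For $i\le k+1$, choose $z^i$ in all the sets except possibly $Q_i$. Then $\nu(z^1,\dots,z^{k+1})$ lies in all of them. □

A *tree* over a set of constraints is a finite bipartite tree of nodes and factors. Each node is labeled by a variable and has a closed *list* of permitted values. Each factor is labeled by a constraint and has one neighbor, labeled accordingly, for each position of its scope. Labels may repeat. A *realization* gives each node a value from its list so that all factors are satisfied. Nodes with the same label may get different values. The realizations form a closed set.

A relation in $\prod_i D_i$ is *subdirect* if it projects onto every $D_i$. In a tree of subdirect relations, every realization of a subtree extends to the whole tree. For a binary relation $Q$, we write $A+Q$ for the image of $A$.

## 2. Algorithms

The constant factor in (a) is standard (Iwata & Nagano, 2009). If obstructions have size at most $c$, enumerate them, minimize the Lovász extension of $f$ over the fractional hitting sets of their soft parts, and round at $1/c$.

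For (b), we solve a relaxation and use it to fix all variables outside a set $Z$ of about $\sqrt n$ variables. We then remove a cheap set of constraints around $Z$ and satisfy everything else exactly. We may assume that $n$ is large and that no input constraint repeats a variable.

### 2.1. Relaxation

Let $\mathcal A\subseteq\mathcal D^V$ consist of the labelings that extend to solutions of the hard constraints. This set is closed. Its projections $\pi_I\mathcal A$ of bounded arity are computable in polynomial time, and by Lemma 2 those with $|I|\le k$ define it.

We use local distributions in the style of Sherali & Adams (1990). For each $I\subseteq V$ with $|I|\le r+3$ there is a distribution $\mu_I$ on $\pi_I\mathcal A$, and these agree on overlaps. Hence every event on at most $r+3$ variables has a probability $\mu(\cdot)$. Let $\neg e$ be the event that $e$ is violated. We require
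$$\sum_{e\in\mathcal E}y(e)\,\mu(\neg e\wedge x_I=\beta)\le\tau\,\mu(x_I=\beta)\qquad\text{for all }y\in P_f,\ |I|\le2,\ \beta\in\mathcal D^I.\tag{2}$$

For fixed $\tau$ this is a linear program, and the greedy algorithm separates it. An optimal labeling is feasible when $\tau\ge\mathrm{OPT}$. By trying $\tau=0$ and $\tau=2^if(e)$ for $e\in\mathcal E$ and $0\le i\le\lceil\log_2m\rceil$, we obtain a solution with $\tau\le2\,\mathrm{OPT}$.

Let $L\ge2$ be an integer to be chosen later, and put $\eta=1/(2+2\log_2L)\le1/4$. We discard $\mathcal E_1=\{e:\mu(\neg e)>1/L\}$. Inequality (2) with $I=\emptyset$ gives
$$f(\mathcal E_1)\le L\tau.\tag{3}$$

The *working set* $\mathcal C$ consists of the remaining soft constraints, their projections to nonempty subsets of their scopes, and the relations $\pi_I\mathcal A$ with $1\le|I|\le k$. Each member is violated with probability at most $1/L$.

### 2.2. Sharp constraints are cheap

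A *test* is an event $[x_u\in B]$. For tests $a,b$, let $\operatorname{dist}(a,b)=\mu(a\ne b)$ be the probability that exactly one holds. This is a pseudometric.

**Definition 2.** *Let $u,v$ be variables of a constraint $e$, possibly equal. Then $e$ is* sharp *at $(u,v)$ if there are tests $a$ on $u$ and $b$ on $v$ with*
$$\mu(\neg e\wedge a\wedge\neg b)>\eta\operatorname{dist}(a,b).$$
*It is* blunt *if it is sharp at no pair.*

Thus the violations of a sharp constraint explain a noticeable share of the disagreement between two tests. If a projection of $e$ is sharp at $(u,v)$, then so is $e$.

**Lemma 3.** *For $Z\subseteq V$, let $\mathcal E_Z$ be the set of soft constraints that are sharp at a pair in $Z\times Z$. Then $f(\mathcal E_Z)\le2^d|Z|\,\tau/\eta$.*

*Proof.* Let $\mathcal T$ be a minimum spanning tree, under dist, of the $2^d|Z|$ tests on $Z$. We identify an edge $g$ of $\mathcal T$ with the event that its two tests disagree, and ignore edges of probability zero.

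Take $e\in\mathcal E_Z$ with witnesses $a,b$. The function $\mu(\neg e\wedge\,\cdot\ne\cdot\,)$ obeys the triangle inequality, since that involves at most $r+3$ variables. Every edge $g$ on the path from $a$ to $b$ in $\mathcal T$ has $\mu(g)\le\operatorname{dist}(a,b)$. Therefore
$$\eta<\frac{\mu(\neg e\wedge a\ne b)}{\operatorname{dist}(a,b)}\le\sum_{g\in\mathcal T}\frac{\mu(\neg e\wedge g)}{\mu(g)}.$$
Choose $y\in P_f$ with $y(\mathcal E_Z)=f(\mathcal E_Z)$, multiply by $y(e)$, and sum over $e\in\mathcal E_Z$. Each $g$ depends on at most two variables, so by (2) it contributes at most $\tau$. □

### 2.3. Probability mass along trees

Blunt constraints may be numerous, and $\mu$ may violate each of them with positive probability. We show that these violations do not accumulate.

The *length* of a tree over $\mathcal C$ is the number of its sharp factors, plus $\lceil L\,\mu_v(\mathcal D\setminus B)\rceil$ for each node with label $v$ and list $B$. Blunt factors are free. When trees are glued at a node and the lists are intersected, the length is at most the sum of the lengths.

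**Lemma 4.** *Let $T$ be a tree over $\mathcal C$ of length $\ell\le L$, and $q$ a node labeled $v$.*

*(i) The values that $q$ takes in no realization have total mass at most $2\ell/L$.*

*(ii) Let $p$ also be labeled $v$, let $B\subseteq\mathcal D$, and let $B'$ be the set of values of $q$ in realizations where $p$ takes a value in $B$. Then*
$$\mu_v(B'\setminus B)\ge3\mu_v(B\setminus B')-8\ell/L.$$

*Proof.* A blunt unary constraint is violated with probability zero. So we may absorb unary factors into lists without increasing the length. For tests $a,b$ define
$$\Delta(a,b)=\mu(a\wedge\neg b)-\eta\operatorname{dist}(a,b)=\tfrac12\big(\mu(a)-\mu(b)\big)+\big(\tfrac12-\eta\big)\operatorname{dist}(a,b).$$
The second form shows that $\Delta$ obeys the triangle inequality. For a rooted tree $T'$, let $\delta(T')$ be the mass of the values that its root never takes.

Consider the path to $q$ from any node $p$. The rest of $T$ splits into rooted *branches*. A path factor has one branch for each neighbor off the path. A path node has one branch for each adjacent factor off the path, rooted at a copy of that node with list $\mathcal D$. Let $\ell_{\rm path}$ be the length contributed by the path itself.

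Start with a set of values at $p$ and propagate it along the path, respecting lists and branches. This gives a sequence of tests. Suppose a factor $e$ turns the test $a$ into $b$. If $a$ holds and $b$ fails, then $e$ is violated, or another variable of $e$ has a value that its branch excludes. So $\Delta(a,b)$ is at most the sum of $\delta$ over these branches, plus $1/L$ if $e$ is sharp. The step at a node costs at most the mass outside its list, plus $\delta$ of its branches. The first and last tests $a,b$ therefore satisfy
$$\Delta(a,b)\le\ell_{\rm path}/L+\sum_{\text{branches }T'}\delta(T').\tag{4}$$

For (i), root $T$ at $q$. Choose the path by always descending into the longest subtree until a leaf $p$ is reached. Every branch then has length at most $\ell/2$. If we start from the set $\mathcal D$, the left side of (4) is $(1-\eta)\delta(T)$. Induction on the number of factors gives $L\delta(T)\le(1-\eta)^{-h}\ell$, where $h$ is the number of binary digits of $\ell$. In particular, $\delta(T)=0$ if $\ell=0$. Since $h\le1+\log_2L$, we have $(1-\eta)^h\ge1/2$.

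For (ii), part (i) bounds the right side of (4) by $2\ell/L$. The left side is at least $\frac34\mu_v(B\setminus B')-\frac14\mu_v(B'\setminus B)$. □

### 2.4. Propagation

Part (ii) says, up to an error, that a set cannot move without gaining mass. We next turn this property into an assignment.

Let $H\subseteq\mathcal D$ carry positive masses. A relation $Q\subseteq\langle H\rangle^2$ is *expanding* if, for every $A\subseteq H$, the set $(A+Q)\cap H$ either equals $A$ or has larger mass. The next lemma is a variant of Kozik (2016, Proposition 4.4), where $R$ is assumed to contain all constant tuples.

**Lemma 5.** *Let $D=\langle H\rangle$, and let $R\subseteq D^N$ be closed and subdirect, with expanding binary projections. Let $\emptyset\ne P\lhd D$, and let $S\lhd R$ be subdirect in $P^N$. Then $S$ contains a constant tuple.*

*Proof.* We use induction on $|P|$ and assume $|P|>1$.

A *pattern* $\Pi$ is a rooted tree whose factors carry $R$ or $S$, whose lists absorb $D$ and contain $P$, and some of whose nodes are declared *inputs*. Let $\Pi(B)$ be the set of root values when all inputs lie in $B$. Patterns compose by substitution at the inputs. If $B\lhd D$, then $\Pi(B)\lhd D$. If $B\supseteq P$, or if there are no inputs, then $\Pi(B)\supseteq P$.

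Call $B\lhd D$ *splitting* if $\emptyset\ne B\cap P\ne P$. Singletons in $P$ are splitting. Consider the digraph on splitting sets with arcs $B\to\Pi(B)$, and let $K$ be inclusion-maximal in a sink strong component. Let $K^+$ be the smallest absorbing set containing $K\cup P$, and fix $b\in P\setminus K$. By maximality,
$$\Pi(K)\supsetneq K\quad\text{implies}\quad\Pi(K)\supseteq K^+.\tag{5}$$

We claim that no pattern $\Pi_1$ yields a nonempty set $C=\Pi_1(K)\subseteq P\setminus K$. Such a $C$ would be splitting, so $\Pi_2(C)=K$ for some $\Pi_2$. The composition $\Pi$ would satisfy $\Pi(K)=K$. We derive a contradiction in three steps.

*One input suffices.* Turn inputs into ordinary nodes, intersecting their lists with $K^+$, as long as the output remains $K$. At least one input survives. By (5), allowing $K^+$ at any survivor makes the output contain $K^+$. If two survive, compose $\Pi$ with itself until it has more than $k$ inputs. Its root can then equal $b$ with any $k$ inputs in $K$, but not with all of them in $K$. This contradicts Lemma 2.

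*The relation $R$ suffices.* Obtain $\Pi^0$ from this single-input pattern by replacing $S$ with $R$ and all lists with $D$. Suppose $\Pi^0(K)\ne K$, so that $\Pi^0(K)\supseteq P$ by (5). Chain $k+1$ copies of $\Pi^0$, with the first input in $K$ and the last root equal to $b$. Requiring one copy to obey $\Pi$ is an absorbing condition. Any $k$ of these conditions can be met, but not all of them, again contradicting Lemma 2. So $\Pi^0(K)=K$.

*Expansion.* The path from the input to the root passes through the root of a copy of $\Pi_1$. It therefore splits into sequences $p,q$ of binary projections of $R$, with
$$C\subseteq K+p\qquad\text{and}\qquad K+pq=K.$$
For $a\in H$, let $A_j$ be the result of propagating $\{a\}$ along $(qp)^j$, intersecting with $H$ after every step. Each step fixes the set or raises its mass. So the sets eventually equal a set $A$ that every step fixes.

Propagation along $qp$ maps $\bigcup_{j\ge0}A_j$ onto its subset $\bigcup_{j\ge1}A_j$ without losing mass. Hence $a\in A_j$ for some $j\ge1$, then for all multiples of $j$, and so $a\in A$. For large $j$, the closed relation $(qp)^jq$ thus contains $(a,a)$ for every $a\in H$, and consequently for every $a\in D$. This gives $C\subseteq K+p(qp)^jq=K$, a contradiction. The claim follows.

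Every tree of $S$-factors now has a realization inside $K$. Otherwise, take a minimal set of nodes that cannot all lie in $K$, and make one the root and the others inputs. This contradicts the claim.

Put $P^0=P\cap K$ and $P^{j+1}=\bigcap_i\pi_i\big(S\cap(P^j)^N\big)$. These are root sets of such trees, so they are nonempty and absorb $D$. Their limit $P'$ is a proper subset of $P$, and $S\cap(P')^N\lhd R$ is subdirect in $(P')^N$. The induction hypothesis applies. □

We combine this lemma with region growing (Garg et al., 1996).

**Lemma 6.** *Let $X$ be a set of at most $n$ variables, with nonempty domains $D_v=\langle H_v\rangle$ and weights $w_v>0$. Consider constraints on $X$, each with a closed subdirect* loose *relation and a* tight *relation that absorbs it. Scopes may repeat variables. Suppose that, for an integer $t\ge1$:*

*(i) every rooted tree of tight constraints with at most $t$ factors on each path from the root has a realization;*

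*(ii) every path of at most $2t$ loose constraints from a variable to itself defines an expanding relation.*

*Then, in time polynomial in $t$ and the input, we can find $Y\subseteq X$ with $w(X\setminus Y)\le\frac{3d\ln(dn)}{t}\,w(X)$, and an assignment to $Y$ that satisfies all tight constraints inside $Y$.*

*Proof.* Assume $t\ge\ln(dn)$, as otherwise $Y=\emptyset$ works. We maintain $Y$ and sets $P_v\lhd D_v$, and consider only constraints inside $Y$.

Given initial sets $P^0_v$, let $P^i_v$ contain those $a\in P_v^0$ for which every occurrence of $v$ in a constraint has a tight tuple with $a$ at that position and its other entries in $P^{i-1}$. Equivalently, $P^i_v$ is the root set of the complete tight tree of depth $i$ at $v$, with lists $P^0$. These sets decrease with $i$ and absorb $D_v$.

Let $\partial_i=\{v:P_v^i\ne P_v^{i-1}\}$. To *stop at $i$* means to delete $\partial_i$ from $Y$ and set $P=P^{i-1}$. Afterwards, all tight relations restricted to $P$ are subdirect in $P$.

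Begin with $Y=X$ and $P^0_v=D_v$. By (i), no $P^t_v$ is empty. Each set changes fewer than $d$ times, so we can stop at some $i\le t$ with $w(\partial_i)\le d\,w(X)/t$.

While some $P_v$ is not a singleton, let $u$ be the heaviest such variable. Take the forest of complete depth-$t$ trees at all $v\in Y$, and list its $N$ nodes labeled $u$. Let $R$ be the relation induced on them by loose realizations, and $S$ the one induced by tight realizations with lists $P$. Each binary projection of $R$ is the identity, the full relation, or a path relation as in (ii). By Lemma 5, $S$ contains a constant tuple.

So for some $a\in P_u$, replacing $P_u$ by $\{a\}$ and propagating for $t$ steps empties no set. We find $a$ by trying all values.

Put $G_i=w_u+\sum_{j\le i}w(\partial_j)$. Only non-singletons change, so $G_t\le dn\,w_u$. Some $1\le i\le t$ therefore has $G_i\le(dn)^{1/t}G_{i-1}$, and hence
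$$w(\partial_i)\le\frac{2\ln(dn)}{t}\,G_{i-1}.$$
We stop at this $i$. The potential $\sum_{v\in Y}w_v(|P_v|-1)$ drops by at least $G_{i-1}$, and it was initially below $d\,w(X)$. Summing over all iterations gives the bound on the deleted weight. At the end, the singletons $P_v$ form the assignment. □

### 2.5. Rounding

An assignment $\alpha$ to $U\subseteq V$ has *margin* $M$ if every tree over $\mathcal C$ of length at most $M$ has a realization that agrees with $\alpha$ at all nodes labeled in $U$. By Lemma 4(i), the empty assignment has margin $L/4$. Each round of the algorithm gives up margin to fix more variables.

**Lemma 7.** *Let $t,M'\ge1$ be integers, $W=17k(1+kd)t$, and $M=WM'\le L/4$. Call $v$* stable *if no value $a$ has $M'\le L\mu_v(a)<M$. Let $\alpha$ on $U$ have margin $M$, and let $X$ be the set of stable variables outside $U$, with positive weights. In polynomial time, we can extend $\alpha$ to all of $X$ except a weight fraction of at most $\rho=3d\ln(dn)/t$, retaining margin $M'$.*

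*Proof.* For $v\in X$, let $H_v=\{a:L\mu_v(a)\ge M\}$ and $D_v=\langle H_v\rangle$. The values outside $H_v$ have mass at most $dM'/L<1$.

For every tree over $\mathcal C$ of length at most $M'$, mark at most $k$ nodes labeled in $U\cup X$, at least one of them in $X$. Intersect the list of each $X$-mark with its $D_v$. The resulting tree has length at most $\ell_0=(1+kd)M'$, and $M=17kt\ell_0$.

Each such marked tree defines a *derived constraint* on its $X$-marks. The loose relation comes from all realizations. The tight relation comes from those that agree with $\alpha$ at the $U$-marks, and it absorbs the loose one.

We can list the derived constraints in polynomial time. Summarize a rooted marked tree by its length, the labels of its root and marks, and the relation on those nodes. There are polynomially many summaries. They are generated from single nodes by merging roots and by joining trees through a factor.

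We now check the hypotheses of Lemma 6. Since $2\ell_0<M$, Lemma 4(i) shows that a mark labeled $v\in X$ takes every value of $H_v$, and hence of $D_v$. So the loose relations are subdirect.

For (i), expand a depth-$t$ tree of derived constraints into a tree over $\mathcal C$. Any $k$ of its $U$-marks lie in a subtree of at most $kt$ derived constraints. That subtree has length at most $kt\ell_0\le M$, so it has a realization agreeing with $\alpha$. This realization extends loosely to the whole tree. By Lemma 2, all $U$-marks can be matched at once.

For (ii), let $Q$ come from a path of at most $2t$ loose constraints at $v$. For $A\subseteq H_v$, put $A'=(A+Q)\cap H_v$. Lemma 4(ii) gives
$$\mu_v(A'\setminus A)\ge3\mu_v(A\setminus A')-(16t\ell_0+dM')/L\ge3\mu_v(A\setminus A')-M/L.$$
If $A\setminus A'$ is nonempty, its mass is at least $M/L$, and so $\mu_v(A')>\mu_v(A)$. Otherwise $A\subseteq A'$. Thus $Q$ is expanding.

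Lemma 6 now extends $\alpha$. In any tree of length at most $M'$, any $k$ nodes with assigned labels can be matched, by a derived constraint or by the old margin. By Lemma 2, all of them can. □

A constant margin suffices to finish.

**Lemma 8.** *Let $\alpha$ on $U$ have margin $k$, and let $Z=V\setminus U$. In polynomial time, we can extend $\alpha$ to a member of $\mathcal A$ that satisfies all soft constraints outside $\mathcal E_1\cup\mathcal E_Z$.*

*Proof.* Keep the members of $\mathcal C$ that are sharp at no pair in $Z\times Z$. They include all relations $\pi_I\mathcal A$, which are never violated. Those contained in $U$ are satisfied, because a single factor has length at most one.

For $v\in Z$, let $H_v$ be the support of $\mu_v$, and $D_v=\langle H_v\rangle$. These lists have length zero. For a kept constraint $e$ that meets $Z$, the loose relation is its projection to $Z$, and the tight relation results from substituting $\alpha$. Both are restricted to the sets $D_v$.

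Since $e$ is not sharp at $(v,v)$ for $v\in Z$, we have $\mu(\neg e\wedge x_v=a)\le\eta\,\mu_v(a)$. Each $a\in H_v$ therefore occurs in a satisfying tuple of positive mass. So the loose relations are subdirect.

Projections of kept constraints to $Z$ are blunt. Hence loose paths have length zero, and by Lemma 4(ii) they are expanding, however many factors they contain.

Now take a tight tree of any depth. Write its factors as the original constraints, with leaves for the variables in $U$. Choose at most $k$ of these leaves, and replace every factor not adjacent to them by its projection to $Z$. The result has length at most $k$, so the chosen leaves can agree with $\alpha$. By Lemma 2, all leaves can.

Thus Lemma 6 applies for every $t$. With unit weights and $t>3dn\ln(dn)$, it deletes no variable. □

### 2.6. Approximation factor

Set $t=\lceil\exp\sqrt{\ln n\ln\ln n}\,\rceil$, and take $W$ and $\rho$ from Lemma 7. For large $n$ we have $\rho<1$. Put
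$$J=\lceil\ln n/(2\ln W)\rceil,\qquad M_j=kW^{J-j},\qquad L=4M_0.$$
Round $j$ uses $M=M_{j-1}$ and $M'=M_j$. Let $s_j(v)$ be the number of rounds after round $j$ in which $v$ is stable. This number depends only on $\mu$.

**Algorithm 1.** Cooperative inference for NU languages

1. Solve the relaxation, discard $\mathcal E_1$, and start with the empty assignment.
2. For $j=1,\dots,J$, extend the assignment by Lemma 7, with weights $w_v=\rho^{s_j(v)}$.
3. Complete it by Lemma 8, and extend it to the hidden variables.

*Proof of Theorem 1(b).* The margin after round $j$ is $M_j$, and $M_J=k$. So all steps apply.

Let $\Phi_j$ be the sum of $\rho^{s_j(v)}$ over the variables still unassigned after round $j$. The unassigned variables $X$ that are stable in round $j$ contribute $\rho\,w(X)$ to $\Phi_{j-1}$. By Lemma 7, they contribute at most that much to $\Phi_j$. The other contributions do not change, so $\Phi_j\le\Phi_{j-1}$.

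The intervals $[M_j,M_{j-1})$ are disjoint, so each variable is unstable in at most $d$ rounds. With $\kappa=\rho W=O(\log n)$, the final unassigned set satisfies
$$|Z|=\Phi_J\le\Phi_0\le n\rho^{J-d}\le\sqrt n\,W^d\kappa^J.$$
Moreover, $L\le4kW\sqrt n$. By (3), Lemmas 3 and 8, and subadditivity,
$$E_f(x)\le f(\mathcal E_1)+f(\mathcal E_Z)\le2\big(L+2^d|Z|/\eta\big)\,\mathrm{OPT}.$$
Each of $W^d$, $\kappa^J$ and $1/\eta$ is at most $\exp(O(\sqrt{\log n\log\log n}))$. □

### 2.7. Discussion

The closest published work on the algebraic side concerns additive costs. For NU languages, Dalmau et al. (2019) turn a $(1-\varepsilon)$-satisfiable instance into a labeling that violates an $O(\varepsilon^{1/c})$ fraction of the constraints, where $c$ grows with the domain. Gaps in the marginals, and monotonicity of mass along paths, appear there and in Barto & Kozik (2016). The condition derived in the expansion step of Lemma 5 is of the kind used by Dalmau et al.

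The additional ingredients here are the cost bound for sharp constraints, the fact that blunt constraints need never be dropped, and the repeated deferral of variables to finer scales. For comparison, the factor known for the special case of weighted label cuts is $O(n^{2/3})$ (Zhang, 2020).

Several limits remain. The bounds in (a) and (b) differ by a factor $n^{o(1)}$. The exponent of the running time depends on $\Gamma$. Part (c) is conditional, and its instances use hidden variables, which $n$ does not count.

## 3. Hardness

### 3.1. Unbounded obstructions

The lower bound in (a) uses the cost functions of Jegelka & Bilmes (2011b), with obstructions in place of paths.

*Proof of the lower bound in Theorem 1(a).* Consider a possibly randomized algorithm that makes at most $m^c$ queries when all constraints are soft. Take an obstruction of large size $s$, and put $b=\lceil c\log_2s\rceil$ and $\ell=sb$. The instance consists of $\ell$ disjoint soft copies of the obstruction.

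Let $R$ contain one uniformly random constraint from each copy. Every labeling violates at least $\ell$ constraints, and some labeling violates only $R$. Define the matroid rank functions
$$h(C)=\min\{|C|,\ell\},\qquad f_R(C)=\min\big\{|C\setminus R|+\min\{|C\cap R|,6b\},\ \ell\big\}.$$

If $|C|\le\ell$, then $|C\cap R|$ is a sum of independent indicators with mean at most $b$. A Chernoff bound gives $\Pr[f_R(C)\ne h(C)]\le2^{-6b}\le s^{-6c}$. The same bound holds for larger $C$, by monotonicity applied to a fixed subset of size $\ell$.

Run the algorithm on $h$, and count the violated set of its output as one more query. Since $m\le s^3$, all answers agree with $f_R$ with probability $1-o(1)$. On $f_R$, the output then costs $\ell$, whereas the optimum is at most $6b$. The ratio is at least $s/6$. This is $\Omega(\sqrt{n/\log n})$, because $s\le n=O(s^2b)$. □

### 3.2. Languages without near-unanimity

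We first prove a gap for monotone formulas. It combines the hashing idea of Marx (2013) with an expander encoding in the spirit of Umans (1999).

**Lemma 9.** *Let $0<\varepsilon<1$. Suppose that a minimum-weight satisfying assignment of a monotone formula with $q$ variables can be approximated within $O(q^{1-\varepsilon})$ in polynomial time. Then FPT = W[1].*

*Proof.* We decide whether a graph on $\{1,\dots,N\}$ has a clique of size $h\ge2$. We may assume that $N$ is large and $h\le\log N$, and use brute force otherwise.

For $s\le N$, Guruswami et al. (2009) construct in polynomial time sets $S_1,\dots,S_N\subseteq\{1,\dots,q\}$ with the following properties. Each has size at most $g=O((\log N\log s)^{1+1/\varepsilon})$, we have $q\le g^2s^{1+\varepsilon}$, and any $s$ of the sets cover at least $s$ elements. Take $s=\lceil\log^cN\rceil$ with $c=c(\varepsilon)$ large. Then
$$hg\,q^{1-\varepsilon}\le hg^3s^{1-\varepsilon^2}=o(s).$$

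Write $y_v=\bigwedge_{i\in S_v}z_i$, and define
$$\Psi=\bigwedge_p\ \bigvee_{a\in\mathbb Z_p^h}\ \bigwedge_{i<j}\ \bigvee_{\substack{uv\text{ an edge}\\u\equiv a_i,\ v\equiv a_j\ (\mathrm{mod}\ p)}}(y_u\wedge y_v),$$
where $p$ ranges over the first $s^2\lceil\log_2N\rceil$ primes. The size of $\Psi$ is $(\log N)^{O(h)}N^2$, which is at most a function of $h$ times $N^3$.

A clique gives a satisfying assignment of weight at most $hg$. Conversely, a satisfying assignment of weight below $s$ makes fewer than $s$ of the $y_v$ true. Some listed prime divides none of the differences between these vertices. For that prime, each $a_i$ names a unique true vertex, and the named vertices form a clique. So the approximation has weight below $s$ exactly when a clique exists. □

The algebraic case distinction below follows earlier work on constant-factor hardness (Dalmau et al., 2018) and on testing (Chen et al., 2019). Let $\mathbf D$ be the algebra of all polymorphisms of $\Gamma$. It is idempotent, because $\Gamma$ contains the constants. We use four known facts.

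1. Every relation preserved by $\mathbf D$ can be defined from $\Gamma$ by conjunction, hidden variables and identification of variables (Geiger, 1968).
2. Take a set of idempotent identities. For each identity $t(w)=x$ with $w$ a tuple of variables, add that $t$ is independent of every position at which $w$ is not $x$. If the enlarged set implies $x=y$, then every variety satisfying the original set is congruence modular (Dent et al., 2012).
3. If the variety of $\mathbf D$ is congruence distributive, then $\Gamma$ has an NU polymorphism (Barto, 2013).
4. If that variety is not congruence meet-semidistributive, then a subalgebra of $\mathbf D$ has a homomorphism $\varphi$ onto an algebra on some $\mathbb F_p^j$, $j\ge1$, whose operations preserve the relation $a+b=c$ (Valeriote, 2009; see Larose & Tesson, 2009).

*Proof of Theorem 1(c).* Let $F\subseteq\mathcal D^{d^2}$ be the set of binary polymorphisms, and $\mathsf x,\mathsf y\in F$ the two projections. Let $Q\subseteq F^3$ be generated under $\mathbf D$ by
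$$(\mathsf x,\mathsf x,\mathsf x),\ (\mathsf y,\mathsf y,\mathsf x),\ (\mathsf x,\mathsf x,\mathsf y),\ (\mathsf x,\mathsf y,\mathsf y),\ (\mathsf y,\mathsf x,\mathsf y),\ (\mathsf y,\mathsf y,\mathsf y).$$
Join $u,v\in F$ if $(u,v,\mathsf x)\in Q$. By the symmetry of the generators, this defines an undirected graph on $F$.

*Case 1: $\mathsf x$ and $\mathsf y$ are not connected.* Turn a monotone formula into a two-terminal network. A variable becomes an edge with that label, OR becomes series composition, and AND becomes parallel composition. A set of labels satisfies the formula exactly when deleting its edges separates the terminals.

Give each vertex and each label a block of $d^2$ variables. Using Fact 1, impose $Q(u,v,z)$ by hard constraints for every edge $uv$ with label $z$. Fix the terminals to $\mathsf x$ and $\mathsf y$. For each label $z$, add the $d^2$ soft constant constraints that state $z=\mathsf x$.

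A satisfying set of $w$ labels gives a labeling of cost at most $d^2w$: use $\mathsf y$ for these labels and for the sink side of the cut, and $\mathsf x$ elsewhere. Conversely, in any feasible labeling, an edge whose label equals $\mathsf x$ keeps both endpoints in one component of the graph on $F$. So the labels different from $\mathsf x$ separate the terminals. Since $n\le d^2q$, Lemma 9 yields FPT = W[1].

*Case 2: they are connected.* A path gives six-ary polymorphisms $t_1,\dots,t_s$ with $t_i(x,x,y,y,y,y)=x$ and
$$x=t_1(x,y,x,x,y,y),\qquad t_i(x,y,x,y,x,y)=t_{i+1}(x,y,x,x,y,y),\qquad t_s(x,y,x,y,x,y)=y.$$
If each $t_i$ were independent of its last four positions, these identities would imply $x=y$. By Fact 2, the variety is congruence modular. By Fact 3, it is not congruence distributive. A modular nondistributive lattice contains the diamond $M_3$, which is not meet-semidistributive. So Fact 4 applies.

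The nearest codeword problem over $\mathbb F_p$ is equivalent to finding a sparsest solution of a linear system $Az=b$ in $N$ unknowns. Embed $b$ in the first coordinate of $\mathbb F_p^j$. By Fact 1, we can impose the system on $\varphi(x_1),\dots,\varphi(x_N)$ through hard constraints, with hidden variables for the partial sums.

Fix $o\in\varphi^{-1}(0)$, and add the soft constraints $x_i=o$. A solution of weight $w$ lifts to a labeling of cost $w$. Conversely, the first coordinates of the values $\varphi(x_i)$ form a solution whose weight is at most the cost of the labeling. Since $n\le N$, we obtain an $N^{1-\varepsilon}$-approximation. □

## References

Baker, K. A. and Pixley, A. F. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 143, 1975.

Barto, L. Finitely related algebras in congruence distributive varieties have near unanimity terms. *Canad. J. Math.*, 65, 2013.

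Barto, L. and Kozik, M. Robustly solvable constraint satisfaction problems. *SIAM J. Comput.*, 45, 2016.

Chen, H., Valeriote, M., and Yoshida, Y. Constant-query testability of assignments to constraint satisfaction problems. *SIAM J. Comput.*, 48, 2019.

Dalmau, V., Kozik, M., Krokhin, A., Makarychev, K., Makarychev, Y., and Opršal, J. Robust algorithms with polynomial loss for near-unanimity CSPs. *SIAM J. Comput.*, 48, 2019.

Dalmau, V., Krokhin, A., and Manokaran, R. Towards a characterization of constant-factor approximable finite-valued CSPs. *J. Comput. Syst. Sci.*, 97, 2018.

Dent, T., Kearnes, K. A., and Szendrei, Á. An easy test for congruence modularity. *Algebra Universalis*, 67, 2012.

Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, 1970.

Feder, T. and Vardi, M. Y. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 28, 1998.

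Gao, S. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

Garg, N., Vazirani, V. V., and Yannakakis, M. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25, 1996.

Geiger, D. Closed systems of functions and predicates. *Pacific J. Math.*, 27, 1968.

Goemans, M. X., Harvey, N. J. A., Iwata, S., and Mirrokni, V. Approximating submodular functions everywhere. In *SODA*, 2009.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56, 2009.

Iwata, S. and Nagano, K. Submodular function minimization under covering constraints. In *FOCS*, 2009.

Jegelka, S. and Bilmes, J. Submodularity beyond submodular energies: coupling edges in graph cuts. In *CVPR*, 2011a.

Jegelka, S. and Bilmes, J. Approximation bounds for inference using cooperative cuts. In *ICML*, 2011b.

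Jegelka, S. and Bilmes, J. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Math. Program.*, 162, 2017.

Kozik, M. Weak consistency notions for all the CSPs of bounded width. In *LICS*, 2016. arXiv:1605.00565.

Larose, B., Loten, C., and Tardif, C. A characterisation of first-order constraint satisfaction problems. *Log. Methods Comput. Sci.*, 3, 2007.

Larose, B. and Tesson, P. Universal algebra and hardness results for constraint satisfaction problems. *Theoret. Comput. Sci.*, 410, 2009.

Marx, D. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.*, 79, 2013.

Sherali, H. D. and Adams, W. P. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3, 1990.

Umans, C. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.

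Valeriote, M. A subalgebra intersection property for congruence distributive varieties. *Canad. J. Math.*, 61, 2009.

Zhang, P. Approximating the weighted minimum label $s$-$t$ cut problem. arXiv:2011.06204, 2020.
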